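\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Diff}{Diff}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{The complexity of (stochastic) nonconvex-concave minimax problems with a smooth max function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth nonconvex-concave problem $\min_x\max_y\Phi(x,y)$, finding an $\epsilon$-stationary point of the max function $\phi(\cdot)=\max_y\Phi(\cdot,y)$ takes $\Theta(\epsilon^{-3})$ gradient evaluations, compared with $\Theta(\epsilon^{-2})$ under strong concavity. A Lipschitz Hessian of $\Phi$ is known not to help first-order methods. We show that smoothness of $\phi$ does help, and we determine by how much. If the $p$-th derivative of $\phi$ is Lipschitz, the complexity is $\Theta(\epsilon^{-2-1/p})$ with exact gradients and $\Theta(\epsilon^{-5-1/p})$ with stochastic ones. This holds for every $p\ge1$, with matching dependence on all problem constants. The upper bound combines proximal-gradient steps with differences of crude gradients taken over greatly stretched segments. The lower bound holds for all randomized algorithms. For uniformly analytic max functions we recover the deterministic rate $\epsilon^{-2}$ of the strongly concave case up to logarithms.
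\end{abstract}

\section{Introduction}

We study the oracle complexity of the saddle point problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^d}\max_{y\in\R^n}\ \big\{f(x)+\Phi(x,y)-h(y)\big\},
\end{equation}
where the coupling function $\Phi$ is weakly convex in $x$ and concave in $y$, the regularizers $f$ and $h$ are convex, and $\dom h$ is bounded. The minimizing player faces the \emph{max function}
\[
\phi(x):=\max_{y\in\R^n}\ \Phi(x,y)-h(y).
\]

Bo\c t and B\"ohm~\cite{BB} analyzed alternating gradient descent ascent for~\eqref{eq:minimax}. They obtained the complexity $\mathcal O(\epsilon^{-6})$ for concave and $\mathcal O(\epsilon^{-2})$ for strongly concave inner problems, as did~\cite{LJJ} for the simultaneous method. Better algorithms narrow this gap but cannot close it, because the optimal complexity in the concave case is $\Theta(\epsilon^{-3})$~\cite{PZL,WGY,ZXS}.

Strong concavity has two separate effects in~\cite{BB}. It makes the ascent step a contraction, and it makes $\phi$ smooth. The first effect depends on how the adversary is parametrized, and an ill-conditioned linear change of the variable $y$ ruins it. The second is a property of the function we want to minimize, and no such change affects it. This leads to the question:
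\begin{center}
\textbf{How much of the benefit of strong concavity can be obtained\\ from smoothness of the max function alone?}
\end{center}
For exact gradients, a Lipschitz gradient of $\phi$ leaves the exponent at $3$. Every further derivative lowers it, and in the limit it reaches $2$.

\paragraph{Optimality}
We use the criterion that~\cite{BB} use in the strongly concave setting. A point $x$ is \emph{$\epsilon$-stationary} if
\[
\res(x):=\dist\big(-\nabla\phi(x),\partial f(x)\big)\le\epsilon .
\]
For a random point we require $\E[\res(x)]\le\epsilon$. Results for nonsmooth $\phi$ use the gradient of the Moreau envelope with parameter $1/(2L)$ instead. If $f=0$ and $\nabla\phi$ is $L$-Lipschitz, as in our lower bound, the two measures agree up to a factor of two.

\paragraph{Contributions}
Let $\nabla^p\phi$ be $L_p$-Lipschitz. Let $L$ be the first-order smoothness constant, $D$ the diameter of $\dom h$, $\Delta$ the initial gap and $\sigma^2$ the variance of the oracle. We prove that for small $\epsilon$ the first-order complexity of~\eqref{eq:minimax} is
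\begin{equation}\label{eq:main}
\Theta\bigg(\frac{\Delta L_p^{1/p}}{\epsilon^{1+1/p}}\,\Big(\frac{LD}{\epsilon}+\frac{L^2D^2\sigma^2}{\epsilon^4}\Big)\bigg),
\end{equation}
with constants that depend only on $p$, see Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first factor is the iteration count of an optimal \emph{$p$-th order} method applied directly to $\phi$~\cite{Birgin,CDHS1}. The second is the cost of computing \emph{one gradient} of $\phi$ to accuracy $\epsilon$. In plain minimization, by contrast, deterministic first-order methods cannot beat $\epsilon^{-8/5}$ at any order of smoothness~\cite{CDHS2}, so they cannot keep up with the first factor.

The upper bound allows proximal regularizers and, like~\cite{BB}, a coupling that is nonsmooth in $x$. The lower bound already holds for jointly smooth $\Phi$, $f=0$ and a Euclidean ball as dual domain. For $p=1$ we recover the known exponents $3$ and $6$. To our knowledge both bounds are new for every $p\ge2$, see Table~\ref{tab:rates}.

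\begin{table}[ht]
\centering
\caption{Oracle complexity of nonconvex-concave problems. The oracle is of first order unless stated otherwise, and $\tilde{\mathcal O}$ hides logarithms. The earlier stochastic lower bounds concern zero-respecting algorithms.}\label{tab:rates}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
\hline
& additional structure & deterministic & stochastic\\
\hline
\cite{BB,LJJ} & $\Phi$ Lipschitz in $x$ & $\mathcal O(\epsilon^{-6})$ & $\mathcal O(\epsilon^{-8})$\\
\cite{PZL,WGY,SAPD,SX} & none & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-6})$\\
\cite{second} & $\nabla^2\Phi$ Lipschitz & $\Theta(\epsilon^{-3})$ & --\\
\cite{second} & same, with Hessian oracle & $\Theta(\epsilon^{-18/7})$ & --\\
\hline
this work & $\nabla^2\phi$ Lipschitz & $\Theta(\epsilon^{-5/2})$ & $\Theta(\epsilon^{-11/2})$\\
this work & $\nabla^p\phi$ Lipschitz & $\Theta(\epsilon^{-2-1/p})$ & $\Theta(\epsilon^{-5-1/p})$\\
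this work & $\phi$ uniformly analytic & $\tilde{\mathcal O}(\epsilon^{-2})$ & $\tilde{\mathcal O}(\epsilon^{-5})$\\
\hline
\end{tabular}
\end{table}

\paragraph{Roadmap}
The rest of this section covers earlier work and a class of examples. Section~\ref{sec:prelim} states the assumptions and the algorithm. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. Both treat exact and stochastic oracles together.

\subsection{Related literature}

\paragraph{Nonconvex-concave problems}
The rate $\tilde{\mathcal O}(\epsilon^{-3})$ goes back to~\cite{TJNO,LJJ2}, and the stochastic rate $\epsilon^{-6}$ to~\cite{RLLY,SAPD}. Matching lower bounds appear in~\cite{PZL,WGY,ZXS,SX}. Higher-order smoothness of the \emph{coupling} is studied in~\cite{second}. There the complexity stays $\Theta(\epsilon^{-3})$ even with Hessian-vector products, and it improves when full Hessians are available. That assumption and ours are incomparable.

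\paragraph{Inexact gradients}
The idea of evaluating gradients far from the iterates in order to exploit smoothness comes from implicit gradient transport~\cite{IGT,CM}. He~\cite{He} extended it to all orders and obtained $\tilde{\mathcal O}(\epsilon^{-3-1/p})$ for stochastic minimization. These methods average out unbiased noise. The error left by an inner maximization is systematic, and we reduce it by rescaling rather than by averaging. Updating a gradient estimate by differences is standard in variance reduction~\cite{SPIDER}, and~\cite{AFKT} arrange such differences in a binary tree, as we do. Oracles whose cost grows with their accuracy are studied for convex problems in~\cite{VDG,PJ}.

\paragraph{Lower bounds}
Our max function is a variant of the zero-chain of Carmon, Duchi, Hinder and Sidford~\cite{CDHS1}. We also use their soft projection, the random embeddings of~\cite{WS,CDHS1} and the Bernoulli oracle of~\cite{ACDFSW}. Inserting a path of dual variables into each link of a chain is due to~\cite{LTZJ,ZYGKH}. Clipped dual paths are used in~\cite{WGY}, and~\cite{SX} realize a chain exactly as a max function. The new difficulty here is a separation of scales. The max function may vary only over distances of order $\epsilon^{1/p}$, while our coupling switches over distances of order $\epsilon$. All of its fine structure must therefore cancel exactly in the maximization.

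\subsection{Smooth max functions without strong concavity}

Squared residuals are often minimized with the help of a critic, for instance in reinforcement learning~\cite{SBEED}. With a residual map $\mathcal R$ and a feature matrix $U$, the problem reads
\[
\min_x\max_{\norm y\le D/2}\ \langle Uy,\mathcal R(x)\rangle-\tfrac12\norm{Uy}^2 .
\]
Suppose that the critic can represent every residual, meaning that each $\mathcal R(x)$ equals $Uy$ for some feasible $y$. Then $\phi=\frac12\norm{\mathcal R}^2$, so the smoothness constants of $\phi$ depend on $\mathcal R$ alone. The modulus of strong concavity is the smallest eigenvalue of $U^\top U$, which may be tiny or zero.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, and higher derivatives carry the induced operator norm. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. The letter $C$ denotes universal constants that may change from line to line. We write $\psi:=f+\phi$.

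\subsection{Assumptions}

\begin{assumption}\label{ass:coupling}
The functions $f$ and $h$ are proper, convex and lower semicontinuous, and $\dom h$ has diameter at most $D$. For every $x$ the function $\Phi(x,\cdot)$ is concave and $L$-smooth. For every $y\in\dom h$ the function $\Phi(\cdot,y)$ is $L$-weakly convex, that is, $\Phi(\cdot,y)+\frac L2\norm\cdot^2$ is convex.
\end{assumption}

\begin{assumption}\label{ass:max}
The max function $\phi$ is $L$-smooth, and for an integer $p\ge1$ its derivative $\nabla^p\phi$ is $L_p$-Lipschitz on $\R^d$. The starting point satisfies $\psi(x_0)-\inf\psi\le\Delta$.
\end{assumption}

We use $L$ as a common bound for the three first-order constants. The natural length scale of the problem is
\[
r:=(\epsilon/L_p)^{1/p}.
\]
Within this distance a Taylor polynomial of degree $p-1$ predicts $\nabla\phi$ to accuracy $\epsilon$.

\subsection{The oracle}

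\begin{assumption}\label{ass:oracle}
A call at $(x,y)\in\R^d\times\dom h$ returns a vector $(g_x,g_y)$, which is a function of $(x,y)$ and of a fresh independent sample. It satisfies
\[
\E[g_x]\in\partial[\Phi(\cdot,y)](x),\qquad \E[g_y]=\nabla_y\Phi(x,y),\qquad \E\norm{(g_x,g_y)-\E[(g_x,g_y)]}^2\le\sigma^2 .
\]
\end{assumption}

Here $\partial$ is the Fr\'echet subdifferential, and $\sigma=0$ is the deterministic setting. An \emph{algorithm} knows $f$, $h$, $x_0$ and the constants. Its queries and its output are arbitrary measurable functions of a random seed and of the earlier replies.

\subsection{The algorithm}

Proposition~\ref{prop:grad} below provides a routine $\Grad(x,\alpha)$ that estimates $\nabla\phi(x)$ to accuracy $\alpha$ by ascent steps in $y$. For $\sigma=0$ it costs about $1/\alpha$ calls. Using it with $\alpha\approx\epsilon$ in each of $\epsilon^{-2}$ descent steps gives the usual $\epsilon^{-3}$.

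We compute such an accurate gradient only once per distance $r$ travelled. In between we update it by \emph{amplified differences}. For $p=2$ and a large factor $A$ these are
\[
\nabla\phi(x')-\nabla\phi(x)\approx\frac1{2A}\Big(\Grad\big(x+A(x'-x),\alpha\big)-\Grad\big(x-A(x'-x),\alpha\big)\Big).
\]
The errors of the two calls are divided by $A$, so $\alpha$ can be much larger than $\epsilon$.

For general $p$, fix nodes $t_1,\dots,t_p\in[-1,1]$ that maximize $\prod_{i<l}|t_i-t_l|$, and let $Q_1,\dots,Q_p$ be their Lagrange polynomials of degree $p-1$. Each $Q_i$ is a quotient of Vandermonde determinants, so $|Q_i|\le1$ on $[-1,1]$. Markov's inequality for polynomials then gives
\begin{equation}\label{eq:markov}
|Q_i'(t)|\le(p-1)^2\qquad\forall t\in[-1,1].
\end{equation}
Set
\[
\beta:=\frac{\epsilon}{70p^4},\qquad R:=\Big(\frac{\beta}{L_p}\Big)^{1/p},\qquad \alpha_j:=\beta\,2^{j(1+\frac1{2p})},\qquad A_j:=2^{j(1+\frac1p)}\qquad(j\ge0).
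\]
Since $p^4\le70^{p-1}$, we have $r/70\le R\le r$. The amplified difference of level $j\ge1$ is
\[
\Diff_j(x,x'):=\sum_{i=1}^p\big(Q_i(1/A_j)-Q_i(0)\big)\,\Grad\big(x+t_iA_j(x'-x),\,\alpha_j\big).
\]

Let $J\ge0$ be the least integer for which $s:=2^{-J}R\le\epsilon/(2L)$. An index $k\ge0$ has \emph{level} $0$ if $2^J$ divides $k$. Otherwise its level is the number $j\in\{1,\dots,J\}$ for which $k$ is an odd multiple of $2^{J-j}$, and its \emph{parent} is $k':=k-2^{J-j}$. The parent has a strictly smaller level.

\begin{algo}[proximal-gradient steps with amplified differences]\label{alg}
Let $K:=2^J\lceil16\Delta/(\epsilon R)\rceil$. For $k=0,\dots,K-1$ compute
\[
\left\lfloor\begin{array}{l}
g_k=\begin{cases}\Grad(x_k,\alpha_0)&\text{if $k$ has level $0$,}\\ g_{k'}+\Diff_j(x_{k'},x_k)&\text{if $k$ has level $j\ge1$,}\end{cases}\\[3ex]
\bar x_k=\prox_{f/L}(x_k-g_k/L),\qquad d_k=\bar x_k-x_k,\\[.5ex]
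x_{k+1}=x_k+\min\{1,s/\norm{d_k}\}\,d_k .
\end{array}\right.
\]
Return $\bar x_k$, where $k$ minimizes $\norm{d_k}$ if $\sigma=0$ and is drawn uniformly if $\sigma>0$.
\end{algo}

\section{Upper bound}\label{sec:upper}

\subsection{Properties of the max function}

For smooth $\phi$, Danskin's theorem has a quantitative form that needs no strong concavity.

\begin{lemma}\label{lem:danskin}
Let $x\in\R^d$, $y\in\dom h$ and $g\in\partial[\Phi(\cdot,y)](x)$. Then
\[
\norm{g-\nabla\phi(x)}^2\le4L\big(\phi(x)-\Phi(x,y)+h(y)\big).
\]
\end{lemma}
\begin{proof}
By smoothness of $\phi$ and weak convexity of $\Phi(\cdot,y)$, every $v\in\R^d$ satisfies
\begin{align*}
\phi(x)+\langle\nabla\phi(x),v\rangle+\tfrac L2\norm v^2&\ge\phi(x+v)\ge\Phi(x+v,y)-h(y)\\
&\ge\Phi(x,y)-h(y)+\langle g,v\rangle-\tfrac L2\norm v^2 .
\end{align*}
Choose $v=(g-\nabla\phi(x))/(2L)$.
\end{proof}

\begin{proposition}[Cost of one gradient]\label{prop:grad}
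Under Assumptions~\ref{ass:coupling}--\ref{ass:oracle} there is a routine $\Grad$ with $\E\norm{\Grad(x,\alpha)-\nabla\phi(x)}\le\alpha$ for all $x\in\R^d$ and $\alpha>0$. It makes at most
\[
\mathcal C(\alpha):=C\Big(1+\frac{LD}{\alpha}+\frac{\sigma^2}{\alpha^2}+\frac{L^2D^2\sigma^2}{\alpha^4}\Big)
\]
oracle calls, and it is deterministic if $\sigma=0$.
\end{proposition}
\begin{proof}
We use the accelerated stochastic proximal-gradient method of~\cite{Lan,GL}. Consider an $L$-smooth convex function plus a convex regularizer whose domain has diameter at most $D$, with unbiased gradients of variance at most $\sigma^2$. After $T$ gradient calls in that domain, the method returns a feasible point whose expected optimality gap is at most $C(LD^2/T^2+\sigma D/\sqrt T)$. It uses no randomness of its own.

Apply this method to $-\Phi(x,\cdot)+h$. With $T=\mathcal O(1+LD/\alpha+L^2D^2\sigma^2/\alpha^4)$ we obtain $y\in\dom h$ with expected gap at most $\alpha^2/(16L)$. Return the average of $\max\{1,\lceil4\sigma^2/\alpha^2\rceil\}$ further replies $g_x$ at $(x,y)$. Let $g$ be their mean given $y$. The average has expected distance at most $\alpha/2$ from $g$. Lemma~\ref{lem:danskin} and Jensen's inequality give $\E\norm{g-\nabla\phi(x)}\le\alpha/2$.
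\end{proof}

\subsection{Deterministic and stochastic complexity}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:coupling}--\ref{ass:oracle} hold, and let $\epsilon>0$ and $r=(\epsilon/L_p)^{1/p}$. Algorithm~\ref{alg} returns a point $\bar x$ with $\E[\res(\bar x)]\le\epsilon$ after at most
\[
Cp^{17}\Big(1+\frac{\Delta}{\epsilon r}\Big)\Big(1+\frac{L(r+D)}{\epsilon}+\frac{\sigma^2}{\epsilon^2}+\frac{L^2D^2\sigma^2}{\epsilon^4}\Big)
\]
oracle calls. If $\sigma=0$, the algorithm is deterministic and $\res(\bar x)\le\epsilon$.
\end{theorem}

This bound has the order~\eqref{eq:main} as soon as $r\le D$, $\epsilon\le LD$ and $\epsilon r\le\Delta$. We first estimate the error of a single amplified difference.

\begin{lemma}\label{lem:diff}
If $j\ge1$ and $\norm{x'-x}\le2^{-j}R$, then
\[
\E\norm{\Diff_j(x,x')-(\nabla\phi(x')-\nabla\phi(x))}\le2p^3\beta\,2^{-j/(2p)} .
\]
\end{lemma}
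\begin{proof}
Let $v:=A_j(x'-x)$. Then $\norm v\le2^{j/p}R$, and hence $L_p\norm v^p\le2^j\beta\le\alpha_j$. By Taylor's theorem,
\[
\nabla\phi(x+tv)=\mathcal T(t)+\varrho(t),\qquad\norm{\varrho(t)}\le\alpha_j|t|^p,
\]
where $\mathcal T$ is a vector-valued polynomial of degree at most $p-1$.

Put $\lambda_i:=Q_i(1/A_j)-Q_i(0)$. Interpolation is exact for $\mathcal T$, so $\sum_i\lambda_i\mathcal T(t_i)=\mathcal T(1/A_j)-\mathcal T(0)$. Let $\eta_i$ be the error of the $i$-th call to $\Grad$. Since $x'=x+v/A_j$ and $\varrho(0)=0$, the vector to be estimated equals
\[
\sum_{i=1}^p\lambda_i\big(\eta_i+\varrho(t_i)\big)-\varrho(1/A_j).
\]
By~\eqref{eq:markov} we have $|\lambda_i|\le(p-1)^2/A_j$. The expected norm is therefore at most $(2p(p-1)^2+1)\alpha_j/A_j\le2p^3\alpha_j/A_j$. Finally, $\alpha_j/A_j=\beta2^{-j/(2p)}$.
\end{proof}

Each estimate $g_k$ contains at most one difference from each level, so the errors do not accumulate along the trajectory.

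\begin{lemma}\label{lem:track}
The errors $e_k:=\norm{g_k-\nabla\phi(x_k)}$ satisfy $\E[e_k]\le\epsilon/10$ for all $k<K$.
\end{lemma}
\begin{proof}
At level $0$ we have $\E[e_k]\le\beta$. Let $k$ have level $j\ge1$. Every step has length at most $s$, so $\norm{x_k-x_{k'}}\le2^{J-j}s=2^{-j}R$. Both points are determined before $\Diff_j$ is called. Applying Lemma~\ref{lem:diff} conditionally on the past gives
\[
\E[e_k]\le\E[e_{k'}]+2p^3\beta\,2^{-j/(2p)} .
\]
The levels decrease strictly along the sequence of parents, and
\begin{equation}\label{eq:geom}
\sum_{j\ge1}2^{-j/(2p)}=\frac1{2^{1/(2p)}-1}\le\frac{2p}{\ln2}\le3p .
\end{equation}
Hence $\E[e_k]\le(1+6p^4)\beta\le\epsilon/10$.
\end{proof}

It remains to show that the shortened steps make enough progress.

\begin{lemma}\label{lem:descent}
For all $k<K$ we have $\res(\bar x_k)\le2L\norm{d_k}+e_k$ and
\[
2L\norm{d_k}\le\frac4s\big(\psi(x_k)-\psi(x_{k+1})\big)+4e_k+\frac{Ls}2 .
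\]
\end{lemma}
\begin{proof}
The proximal step gives $-g_k-Ld_k\in\partial f(\bar x_k)$. Thus
\[
\res(\bar x_k)\le\norm{\nabla\phi(\bar x_k)-g_k-Ld_k}\le2L\norm{d_k}+e_k .
\]
The same inclusion gives $f(\bar x_k)-f(x_k)\le-\langle g_k,d_k\rangle-L\norm{d_k}^2$. Let $\tau:=\min\{1,s/\norm{d_k}\}$. By convexity of $f$ and smoothness of $\phi$,
\begin{align*}
\psi(x_{k+1})-\psi(x_k)&\le\tau\langle\nabla\phi(x_k)-g_k,d_k\rangle-\tau L\norm{d_k}^2+\tfrac L2\tau^2\norm{d_k}^2\\
&\le se_k-\tfrac L2\tau\norm{d_k}^2 .
\end{align*}
Now use $\tau\norm{d_k}^2=\min\{\norm{d_k}^2,s\norm{d_k}\}\ge s\norm{d_k}-s^2/4$ and multiply by $4/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $sK\ge16\Delta/\epsilon$ and $Ls\le\epsilon/2$. Averaging Lemma~\ref{lem:descent} over $k$ and using Lemma~\ref{lem:track} gives
\[
\frac1K\sum_{k=0}^{K-1}\E\big[2L\norm{d_k}\big]\le\frac\epsilon4+\frac{4\epsilon}{10}+\frac\epsilon4=\frac{9\epsilon}{10}.
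\]
A uniformly drawn index therefore has $\E[\res(\bar x_k)]\le\epsilon$. If $\sigma=0$, then $e_k\le\epsilon/10$ for every $k$, and the index minimizing $\norm{d_k}$ has $\res(\bar x_k)\le\epsilon$.

Each block of $2^J$ iterations contains one index of level $0$ and $2^{j-1}$ indices of level $j\ge1$. Note that $2^j/\alpha_j=2^{-j/(2p)}/\beta$ and $\alpha_j\ge2^j\beta$. By~\eqref{eq:geom}, a block costs at most
\begin{equation}\label{eq:block}
p\sum_{j=0}^J2^j\,\mathcal C(\alpha_j)\le Cp\Big(2^J+\frac{pLD}{\beta}+\frac{\sigma^2}{\beta^2}+\frac{L^2D^2\sigma^2}{\beta^4}\Big)
\end{equation}
calls. Minimality of $J$ gives $2^J\le1+4Lr/\epsilon$. There are $\lceil16\Delta/(\epsilon R)\rceil$ blocks, and $R\ge r/70$. Substituting $\beta=\epsilon/(70p^4)$ completes the proof.
\end{proof}

\subsection{Analytic max functions}

The constant in Theorem~\ref{thm:upper} is polynomial in $p$, so $p$ may grow as $\epsilon$ decreases.

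\begin{corollary}
Let Assumptions~\ref{ass:coupling}--\ref{ass:oracle} hold for every $p\ge1$ with $L_p=(bp)^p$, for some $b>0$. Then an $\epsilon$-stationary point can be found with $\tilde{\mathcal O}(\epsilon^{-2})$ exact or $\tilde{\mathcal O}(\epsilon^{-5})$ stochastic oracle calls.
\end{corollary}
\begin{proof}
For $\epsilon<1$ take $p=\lceil\ln(1/\epsilon)\rceil$. Then $1/(\mathrm ebp)\le r\le1/b$, and Theorem~\ref{thm:upper} gives the claim.
\end{proof}

The hypothesis on $L_p$ holds if $\phi$ is \emph{uniformly analytic}, meaning that $\sup_x\norm{\nabla^k\phi(x)}\le b_0^k\,k!$ for some $b_0$ and all $k\ge2$.

\section{Lower bound}\label{sec:lower}

By~\eqref{eq:block}, travelling the distance $r$ costs no more, up to a factor depending on $p$, than one accurate gradient. We now show that no algorithm can avoid this cost.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is $c_p>0$ with the following property. Let $L,L_p,D,\Delta,\epsilon>0$ and $\sigma\ge0$ satisfy
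\[
\epsilon\le Lr,\qquad\epsilon\le c_pLD,\qquad\epsilon r\le c_p\Delta,\qquad\text{where } r=(\epsilon/L_p)^{1/p}.
\]
Consider any randomized algorithm that makes at most
\[
c_p\,\frac{\Delta}{\epsilon r}\Big(\frac{LD}\epsilon+\frac{L^2D^2\sigma^2}{\epsilon^4}\Big)
\]
oracle calls. Then there is an instance satisfying Assumptions~\ref{ass:coupling}--\ref{ass:oracle} on which its output $\bar x$ has $\E\norm{\nabla\phi(\bar x)}>\epsilon$. In this instance $f=0$, $x_0=0$, $h$ is the indicator of a Euclidean ball, and $\Phi$ is jointly $L$-smooth.
\end{theorem}

For $p\ge2$ the three conditions hold for all small $\epsilon$. For $p=1$ the first one reads $L_1\le L$, which is no restriction under Assumption~\ref{ass:max}.

The construction has three parameters: the number $M\ge1$ of primal links, the length $N\ge1$ of the dual path in each link, and the ratio $q\ge1$ of the two length scales. Constants denoted by $C$, with or without an index, do not depend on these parameters. Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\vartheta(t):=\theta(|t|)$.

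\subsection{The max function}

Let $\omega(t):=17(\frac\pi2+\arctan t)$. For $u\in\R^M$, with the convention $u_0:=4q$, define
\[
\ell(t,t'):=q\Big[\theta\Big(\frac{-t}{2q}\Big)\omega\Big(\frac{-t'}q\Big)-\theta\Big(\frac t{2q}\Big)\omega\Big(\frac{t'}q\Big)\Big],\qquad F(u):=\sum_{i=1}^M\ell(u_{i-1},u_i).
\]
Then $\ell(t,\cdot)=0$ for $|t|\le2q$, and
\begin{equation}\label{eq:link}
\partial_1\ell\le0,\qquad\partial_2\ell(t,t')=-\vartheta\Big(\frac t{2q}\Big)\frac{17}{1+(t'/q)^2}.
\end{equation}
For $k\ge0$, the partial derivatives of $\ell$ of order $k+1$ are bounded by $q^{-k}$ times a constant depending only on $k$.

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] $|F|\le54qM$, and both $\nabla F(u)$ and $\langle\nabla F(u),u\rangle$ are bounded in $u$.
\item[(ii)] $\norm{\nabla^{k+1}F}\le C(k)q^{-k}$ for all $k\ge1$.
\item[(iii)] $\norm{\nabla F(u)}\ge1$ whenever $|u_M|<1$.
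\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $|\ell|\le17\pi q$ and because $\nabla\ell$, $t\,\partial_1\ell(t,t')$ and $t'\partial_2\ell(t,t')$ are bounded.

For (ii), let $v$ be a unit vector and $v_0:=0$. The derivative of $F$ of order $k+1$ along $v$ is at most a constant times $q^{-k}\sum_i(|v_{i-1}|+|v_i|)^{k+1}\le2^{k+1}q^{-k}$ in absolute value. Polarization gives the claim.

For (iii), let $i\ge1$ be the first index with $|u_i|<4q$. Then $|u_{i-1}|\ge4q$, and~\eqref{eq:link} gives $\partial_iF(u)\le-1$.
\end{proof}

\subsection{The coupling function}

We now write $F$ exactly as a max function, in such a way that the dependence on $u_i$ becomes visible only at the end of a long dual path. For $1\le i\le M$ let
\begin{align*}
S_i(u)&:=\sum_{j=i}^M\vartheta(u_j)^2,& E_i(u)&:=\ell\big(u_{i-1},(1-\vartheta(u_i))u_i\big)-\ell(u_{i-1},0),\\
w_i(u)&:=\vartheta(u_{i-1})\,\mathrm e^{-S_i(u)},& m_i(u)&:=w_i(u)\Big(1+\sqrt{\tfrac23(35-E_i(u))}\Big).
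\end{align*}
The weights $w_i$ concentrate on the last active links. The term $E_i$ is the part of the $i$-th link that has to be hidden. Although the link itself has size $q$, we have $|E_i|\le34$ by~\eqref{eq:link}, because $|(1-\vartheta(t))t|\le2$. Consequently $0\le m_i\le8w_i$.

For $v\in\R^M$ let
\[
H(v):=\max\big\{\langle\eta,v-\mathbf1\rangle-\tfrac12\norm\eta^2:\ \eta\ge0,\ \norm\eta\le16\big\}.
\]
This function is convex, $1$-smooth and $16$-Lipschitz. It depends on $v$ only through $\norm{(v-\mathbf1)_+}$, so it ignores all entries below $1$. It equals $\frac12\norm{(v-\mathbf1)_+}^2$ whenever $\norm{(v-\mathbf1)_+}\le16$.

Put $a:=24w$ and $b:=24w-3m\ge0$. For $z=(z^0,\dots,z^N)\in(\R^M)^{N+1}$ define
\begin{multline*}
G(u,z):=F(u)+3H(m(u))-H\Big(a(u)-\frac{z^0}{\sqrt N}\Big)\\
-\frac1N\sum_{l=1}^NH\big(\sqrt N(z^{l-1}-z^l)\big)-H\Big(\frac{z^N}{\sqrt N}-b(u)\Big).
\end{multline*}

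\begin{lemma}\label{lem:G}
The function $G$ is concave in $z$ and has the following properties.
\begin{enumerate}
\item[(i)] $\max_zG(u,z)=F(u)$, and the maximum is attained at a point with $\norm z\le60N$.
\item[(ii)] $G$ is $C_0$-smooth for a universal constant $C_0$, and $\nabla G$ is bounded.
\item[(iii)] $|\partial G/\partial z_i^l|\le32/\sqrt N$ for all $i$ and $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Concavity follows from the convexity of $H$. Put $S_0:=S_1+1$. Since $S_{i-1}-S_i=\vartheta(u_{i-1})^2\le1$,
\begin{equation}\label{eq:weights}
\sum_{i=1}^M\vartheta(u_{i-1})^2\mathrm e^{-S_i}\le\mathrm e\sum_{i=1}^M\int_{S_i}^{S_{i-1}}\mathrm e^{-t}\,dt\le\mathrm e .
\end{equation}
In particular $\norm w\le\sqrt{\mathrm e}$ and $\norm m\le16$.

(i) Give the arguments of the $N+2$ subtracted terms the weights $\frac13,\frac1{3N},\dots,\frac1{3N},\frac13$. Their weighted mean telescopes to $(a-b)/3=m$. Jensen's inequality yields $G(u,z)\le F(u)$. Equality holds if all these arguments equal $m$, which is the case for
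\[
z^l=\sqrt N\big(a-(1+l/N)m\big).
\]
For this choice $0\le z^l\le24\sqrt Nw$, so $\norm z^2\le576\,\mathrm e\,N(N+1)\le(60N)^2$.

(ii) We claim that the maps $w,m:\R^M\to\R^M$ have first and second derivatives bounded by a universal constant. Their entries have the form
\[
\chi_i(u)=\chi(u_{i-1},u_i)\,\mathrm e^{-S_i(u)},\qquad|\chi(t,t')|\le8\vartheta(t).
\]
The first two derivatives of $\chi$ are bounded uniformly in $q\ge1$, because those of $\ell$ are and because $35-E_i\ge1$. Differentiate along a unit vector $v$, with $v_0:=0$. The Cauchy--Schwarz inequality gives $|S_i'|\le C\sqrt{S_i}$, and also $|S_i''|\le C$. Hence the first two derivatives of $\mathrm e^{-S_i}$ are at most $C(1+S_i)\mathrm e^{-S_i}\le C\mathrm e^{-S_i/2}$ in absolute value. By the product rule,
\[
|\chi_i'|+|\chi_i''|\le C\big(|v_{i-1}|+|v_i|+\vartheta(u_{i-1})\mathrm e^{-S_i/2}\big).
\]
Squaring, summing over $i$ and using~\eqref{eq:weights} proves the claim.

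Since $H$ is $1$-smooth and $16$-Lipschitz, the three terms of $G$ containing $m$, $a$ and $b$ are $C$-smooth. The sum over $l$, with its factor $1/N$, is $4$-smooth. The function $F$ is $C$-smooth by Lemma~\ref{lem:F}. All these terms have bounded gradients.

(iii) Each $z_i^l$ occurs in two terms, and each of them contributes at most $16/\sqrt N$.
\end{proof}

List the $I:=M(N+2)$ coordinates of $(u,z)$ in the order
\[
z_1^0,\dots,z_1^N,u_1,\quad z_2^0,\dots,z_2^N,u_2,\quad\dots,\quad z_M^0,\dots,z_M^N,u_M,
\]
and call the resulting vector $\zeta\in\R^I$. It consists of $M$ blocks. A position is \emph{primal} if it belongs to $u$ and \emph{dual} otherwise. Let $\delta:=1/(2\sqrt N)$ and
\[
O_k:=\{\zeta\in\R^I:\ |\zeta_j|<\delta\text{ for all }j\ge k\},\qquad1\le k\le I+1 .
\]

\begin{lemma}\label{lem:chain}
For $k\le I$, the restriction of $G$ to $O_k$ depends only on $\zeta_1,\dots,\zeta_k$.
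\end{lemma}
\begin{proof}
Let position $k$ lie in block $i$. On $O_k$ we have $|u_j|<1$, and hence $\vartheta(u_j)=0$, for all $j\ge i$. Therefore $S_i=0$, and the quantities $w$ and $m_1,\dots,m_{i-1}$ depend only on $u_1,\dots,u_{i-1}$.

For $j>i$ we have $\ell(u_{j-1},u_j)=0$ and $a_j=b_j=m_j=0$. The $j$-th entry of every argument of $H$ is then below $1$. So $G$ does not depend on the blocks after the $i$-th. This proves the lemma if position $k$ is primal.

Now let $\zeta_k=z_i^l$. For $l'>l$ the $i$-th entry of $\sqrt N(z^{l'-1}-z^{l'})$ is below $1$. So is the $i$-th entry of $z^N/\sqrt N-b$, because $b_i\ge0$. Thus $G$ depends neither on $z_i^{l+1},\dots,z_i^N$ nor on $b_i$. Since $\norm m\le16$, the only remaining terms that contain $u_i$ are
\begin{equation}\label{eq:cancel}
\ell(u_{i-1},u_i)+\tfrac32(m_i-1)_+^2 .
\end{equation}
If $|u_{i-1}|\le2$, then $\ell(u_{i-1},\cdot)=0$ and $E_i=0$, so~\eqref{eq:cancel} does not depend on $u_i$. If $|u_{i-1}|>2$, then $w_i=1$, and~\eqref{eq:cancel} equals
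\[
\ell(u_{i-1},u_i)+35-E_i=35+\ell(u_{i-1},0).
\]
This does not depend on $u_i$ either.
\end{proof}

\subsection{The random instance and its oracle}

Let $V\in\R^{d\times M}$ and $W\in\R^{d\times M(N+1)}$ have orthonormal columns. For $B\ge1$ let $\Pi(x):=x/\sqrt{1+\norm x^2/B^2}$. For $x,y\in\R^d$ define
\[
\hat\Phi(x,y):=G\big(V^\top\Pi(x),W^\top y\big)+\frac{\norm x^2}{12B},
\]
and take the ball of radius $60N$ about the origin as dual domain. By Lemma~\ref{lem:G}(i) the max function is
\[
\hat\phi(x)=F\big(V^\top\Pi(x)\big)+\frac{\norm x^2}{12B}.
\]

\begin{lemma}\label{lem:embed}
There are a universal constant $C_1$ and a constant $\bar C_p$ depending only on $p$ with the following property. If $B$ is large enough in terms of $M,N,q,p$, then for all $d$, $V$ and $W$:
\begin{enumerate}
\item[(i)] $\hat\Phi$ and $\hat\phi$ are $C_1$-smooth, and $\nabla^p\hat\phi$ is $\bar C_pq^{-p}$-Lipschitz.
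\item[(ii)] $\hat\phi(0)-\inf\hat\phi\le108qM$.
\item[(iii)] $\norm{\nabla\hat\phi(x)}\ge1/7$ whenever $|(V^\top\Pi(x))_M|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau:=(1+\norm x^2/B^2)^{-1/2}\le1$. The Jacobian $\Pi'(x)$ is symmetric, with eigenvalue $\tau^3$ in the direction of $x$ and $\tau$ in the orthogonal directions. For $B=1$ every derivative of $\Pi$ is bounded. The bounds do not depend on $d$, since a derivative of order $k$ can be computed in the span of $x$ and the $k$ directions. By scaling, the derivative of order $k$ is $\mathcal O(B^{1-k})$.

Now apply the chain rule. The terms containing only first derivatives of $\Pi$ are bounded by Lemmas~\ref{lem:F}(ii) and~\ref{lem:G}(ii). All other terms, including the contribution of the quadratic, are $\mathcal O(1/B)$ with constants depending only on $M,N,q,p$. This proves (i). Part (ii) follows from Lemma~\ref{lem:F}(i).

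For (iii) put $u:=V^\top\Pi(x)$, so that $\nabla\hat\phi(x)=\Pi'(x)V\nabla F(u)+x/(6B)$. If $\norm x\le B$, then Lemma~\ref{lem:F}(iii) gives $\norm{\nabla\hat\phi(x)}\ge2^{-3/2}-\frac16>\frac17$. If $\norm x>B$, we use $\Pi'(x)x=\tau^2\Pi(x)$ and obtain
\[
\norm{\nabla\hat\phi(x)}\ge\frac{\langle\nabla\hat\phi(x),x\rangle}{\norm x}=\frac{\norm x}{6B}+\frac{\tau^2\langle\nabla F(u),u\rangle}{\norm x}\ge\frac16-\frac{\sup_{u'}|\langle\nabla F(u'),u'\rangle|}B .
\]
This is at least $1/7$ for large $B$.
\end{proof}

We next define an oracle that reveals each new dual coordinate only with probability $\nu\in(0,1]$. Write $\zeta_{<k}$ for $\zeta$ with all entries from position $k$ on replaced by zero. Let $\fr(\zeta):=\min\{k:\zeta\in O_k\}$. If $k=\fr(\zeta)\le I$ is a dual position, set $g^-(\zeta):=[\nabla G(\zeta_{<k})]_{<k}$. Otherwise set $g^-(\zeta):=\nabla G(\zeta)$. With $\xi\sim\mathrm{Bernoulli}(\nu)$, the estimator
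\[
g(\zeta;\xi):=g^-(\zeta)+\frac\xi\nu\big(\nabla G(\zeta)-g^-(\zeta)\big)
\]
is unbiased. In the dual case Lemma~\ref{lem:chain} shows that $\nabla G(\zeta)=\nabla G(\zeta_{<k+1})$ and that $\nabla G(\zeta_{<k})$ vanishes after position $k$. Since $|\zeta_k|<\delta$, Lemma~\ref{lem:G} gives
\[
\norm{\nabla G(\zeta)-g^-(\zeta)}\le C_0\delta+32/\sqrt N=:C_2/\sqrt N .
\]
At a query $(x,y)$ the oracle evaluates $g=(g_u,g_z)$ at $\zeta=(V^\top\Pi(x),W^\top y)$ and returns
\[
\big(\Pi'(x)Vg_u+x/(6B),\ Wg_z\big).
\]
This reply has mean $\nabla\hat\Phi(x,y)$ and variance at most
\begin{equation}\label{eq:variance}
\frac{C_2^2}N\Big(\frac1\nu-1\Big).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $T\le MN/(4\nu)$, and let $d$ be large enough in terms of $T,M,N,B$. Let $V$ and $W$ be independent and uniformly distributed. Then the output $\bar x$ of any algorithm making at most $T$ calls satisfies $|(V^\top\Pi(\bar x))_M|<1$ with probability at least $2/3$.
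\end{lemma}
\begin{proof}
We may assume that exactly $T$ calls are made, with samples $\xi_1,\dots,\xi_T$, and we treat $(\bar x,0)$ as query number $T+1$. Set $k_1:=1$. Set $k_{t+1}:=k_t+1$ if $k_t\le I$ and either $\xi_t=1$ or position $k_t$ is primal. Otherwise set $k_{t+1}:=k_t$. These counters depend only on the samples. We claim that
\begin{equation}\label{eq:trunc}
\zeta\in O_{k_t}\quad\Longrightarrow\quad g(\zeta;\xi_t)=\big[g(\zeta_{<k_{t+1}};\xi_t)\big]_{<k_{t+1}} .
\end{equation}
This is trivial if $k_{t+1}=I+1$. Otherwise note that $k:=\fr(\zeta)\le k_t$ and that the truncation does not change $\fr(\zeta)$. If $k<k_{t+1}$, then by Lemma~\ref{lem:chain} both $\nabla G(\zeta)$ and $g^-(\zeta)$ are unaffected by the truncation and vanish after position $k$. If $k=k_t=k_{t+1}$, then position $k$ is dual and $\xi_t=0$, so $g(\zeta;\xi_t)=[\nabla G(\zeta_{<k})]_{<k}$. This proves~\eqref{eq:trunc}.

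Fix the samples and the seed of the algorithm. Consider the modified run in which the $t$-th reply is always formed from the right-hand side of~\eqref{eq:trunc}, and let $\zeta^t$ be the coordinate vector of its $t$-th query. Number the columns of $V$ and $W$ by their positions in $\zeta$. By induction, the $t$-th query of the modified run is a function of the columns before position $k_t$.

Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-I$. Since $\norm{\Pi(x)}\le B$ and $\norm y\le60N$, Chebyshev's inequality gives
\[
\mathbb P\big(|\zeta_j^t|\ge\delta\big)\le\frac{\max\{B,60N\}^2}{\delta^2(d-I)}\qquad\forall j\ge k_t .
\]
For large $d$, a union bound shows that with probability at least $11/12$ we have $\zeta^t\in O_{k_t}$ for all $t\le T+1$. On this event the true run coincides with the modified run, by~\eqref{eq:trunc} and induction.

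Finally, $k_{T+1}=I+1$ requires $\sum_t\xi_t\ge M(N+1)$. By Markov's inequality this has probability at most $1/4$. So with probability at least $2/3$ the runs coincide and $\zeta^{T+1}\in O_I$. The last coordinate of $\zeta^{T+1}$ is then $(V^\top\Pi(\bar x))_M$, and its absolute value is below $\delta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda:=\max\{14C_1,(14\bar C_p)^{1/p}\}$ and choose
\[
\gamma:=\frac{14C_1\epsilon}L,\qquad q:=\frac{\Lambda r}\gamma,\qquad N:=\Big\lfloor\frac D{120\gamma}\Big\rfloor,\qquad M:=\Big\lfloor\frac\Delta{1512\Lambda\epsilon r}\Big\rfloor,
\]
together with
\[
\frac1\nu:=1+\frac{N\sigma^2}{(14C_2\epsilon)^2}.
\]
Then $q\ge Lr/\epsilon\ge1$, and $M,N\ge1$ if $c_p$ is small enough. Choose $B$ by Lemma~\ref{lem:embed} and then $d$ by Lemma~\ref{lem:hide}. Define
\[
\Phi(x,y):=14\epsilon\gamma\,\hat\Phi(x/\gamma,y/\gamma),
\]
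and let $h$ be the indicator of the ball of radius $60N\gamma\le D/2$. The oracle for $\Phi$ returns $14\epsilon$ times the reply of the oracle for $\hat\Phi$ at $(x/\gamma,y/\gamma)$.

We check the assumptions, using $\phi(x)=14\epsilon\gamma\,\hat\phi(x/\gamma)$ and Lemma~\ref{lem:embed}. Both $\Phi$ and $\phi$ are smooth with constant $14\epsilon C_1/\gamma=L$. The Lipschitz constant of $\nabla^p\phi$ is at most
\[
\frac{14\epsilon\bar C_p}{(\gamma q)^p}=\frac{14\bar C_p}{\Lambda^p}\,\frac\epsilon{r^p}\le L_p .
\]
The initial gap is at most $14\epsilon\gamma\cdot108qM=1512\Lambda\epsilon rM\le\Delta$. By~\eqref{eq:variance} the variance is at most $\sigma^2$.

An algorithm for $\Phi$ is, after rescaling, an algorithm for $\hat\Phi$. Suppose it makes at most $MN/(4\nu)$ calls. By Lemmas~\ref{lem:hide} and~\ref{lem:embed}(iii), its output has $\norm{\nabla\phi(\bar x)}\ge2\epsilon$ with probability at least $2/3$. Hence $\E\norm{\nabla\phi(\bar x)}>\epsilon$ for some fixed $V$ and $W$. Finally,
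\[
\frac{MN}{4\nu}=\frac M4\Big(N+\frac{N^2\sigma^2}{(14C_2\epsilon)^2}\Big)\ge c_p\,\frac\Delta{\epsilon r}\Big(\frac{LD}\epsilon+\frac{L^2D^2\sigma^2}{\epsilon^4}\Big)
\]
if $c_p$ is small enough.
\end{proof}

\section{Conclusion}

We determined the first-order complexity of nonconvex-concave minimax problems at every order of smoothness of the max function, for exact and for stochastic gradients. With exact gradients the exponents $2+1/p$ run from that of the concave case to that of the strongly concave case.

Two questions remain. Our method has inner loops and uses the problem constants, and we do not know whether a single-loop method like the one in~\cite{BB} can attain~\eqref{eq:main}. Also, the coupling in our lower bound has only a Lipschitz gradient. Faster rates may be possible if the higher derivatives of both $\phi$ and $\Phi$ are bounded.

\end{document}
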